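# THE SIZE OF APPROXIMATE ROBUST COUNTERPARTS UNDER STRUCTURED ELLIPSOIDAL UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

We consider $l\times l$ linear matrix inequalities with $k$-dimensional ellipsoidal uncertainty, the perturbations being confined to a given subspace $\mathcal L$ of symmetric matrices. We ask how large a semidefinite program must be in order to approximate safely the robust counterparts of all such inequalities. For every $\mathcal L$, the answer is governed by one integer $h\le\min(k,l)$. A simple approximation of size $(k+1)l$ has level of conservativeness of order exactly $\sqrt h$. Every semidefinite approximation with level $\alpha$ has size at least $\exp\{ch/(\alpha^{12}\ln^8 2h)\}$, and an absolute constant level is attained with size $\exp\{Ch\ln^2(2l)\ln(2k)\}$. Moreover, $h$ is small only if $k$ is small or $\mathcal L$ lies in the sum of a few "rank 2" structures of Ben-Tal and Nemirovski and a subspace of small dimension.

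*AMS subject classification.* Primary: 90C17, 90C22.

*Key words.* Robust optimization, semidefinite programming, ellipsoidal uncertainty, extension complexity.

## 1 Introduction

**Uncertain linear matrix inequalities.** Consider the robust counterpart of an uncertain linear matrix inequality (LMI),

$$A_0(x)+\sum_{j=1}^k u_jA_j(x)\succeq0\qquad\forall\,(u\in\mathbf R^k:\ |u|\le1),\tag{1}$$

where the $A_j(x)$ are affine in $x$ and belong to the space $\mathbf S^l$ of symmetric $l\times l$ matrices. Ben-Tal and Nemirovski (1998, Section 3.4) proved three facts about (1).

- Checking it is NP-hard in general.
- It is equivalent to an explicit LMI if all perturbations have the "rank 2" form $db^T+bd^T$ with a fixed vector $d$.
- It always has a safe semidefinite approximation with *level of conservativeness* at most $\min(\sqrt k,\sqrt l)$. That is, the approximation accepts every $x$ that withstands the ellipsoid enlarged by this factor.

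**Motivation.** Perturbations usually lie in a known subspace $\mathcal L\subset\mathbf S^l$. They may affect a few rows, or the diagonal, or the stiffnesses of the bars in a truss. We call $\mathcal L$ the *structure* of the uncertainty. The rank 2 example suggests that other structures may also admit small and accurate reformulations. Our goal is to find out which ones do, and what accuracy costs for the others.

**Previous work.** Multiplier relaxations of (1) were developed by El Ghaoui, Oustry and Lebret (1998); see also Ben-Tal, El Ghaoui and Nemirovski (2009). The system $(\Pi)$ below is of this kind, and we claim only its analysis. Those works also treat norm-bounded perturbations exactly. Ben-Tal and Nemirovski (2002) treat low-rank interval perturbations, with a factor that Helton et al. (2019) showed to be sharp for that relaxation. These results prescribe the shape of the uncertainty set, whereas we allow every ellipsoid in $\mathcal L$.

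Lee, Raghavendra and Steurer (2015) proved lower bounds for *all* semidefinite formulations of explicit combinatorial problems. Harrow, Natarajan and Wu (2019) transferred them to separable states. Exponential bounds for constraint satisfaction and matchings are due to Kothari and Lin (2026) and OpenAI (2026); see also arXiv:2612.35578. For random cubic forms, Hopkins et al. (2017) give lower bounds against sums of squares. Each of these concerns a particular problem. We know of no earlier bound that applies to an arbitrary structure.

**Summary of results.** We associate with $(\mathcal L,k)$ an integer $h$, the *spread* (Section 2), and prove the following. Here $c,C$ are positive absolute constants.

- An explicit approximation $(\Pi)$ of size $(k+1)l$ has level between $c\sqrt h$ and $C\sqrt h$ (Section 4.1).
- Level $C$ is attained with a size $N$ such that $\ln N\le Ch\ln^2(2l)\ln(2k)$ (Section 4.2).
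- Every approximation of level $\alpha$ and size $N$ satisfies $\ln N\ge ch/(\alpha^{12}\ln^82h)$ (Section 5). No complexity hypothesis is used.
- Let $\tau$ be the least $r+s$ such that $\mathcal L$ is contained in the sum of $r$ rank 2 structures and an $s$-dimensional subspace. Then $c\min(k,\sqrt\tau)\le h\le\min(k,l,2\tau)$ (Section 3.3).

Thus, if $(\Pi)$ has level $a$ on a structure, then reducing the level to a sufficiently large absolute constant costs size $\exp\{a^2\}$, up to logarithmic factors in the exponent. It also follows that three properties of a sequence of pairs $(\mathcal L,k)$ are equivalent, with growth measured against $k+l$:

- there are approximations of quasi-polynomial size and polylogarithmic level;
- $(\Pi)$ has polylogarithmic level;
- $\min(k,\tau)$ is polylogarithmic.

In this sense, rank 2 perturbations and a small number of parameters are the only sources of good approximations.

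The lower bound concerns formulations that serve all problems (1) with the given structure. They may depend on $\mathcal L$ in any way. A particular problem (1) may be easier.

## 2 Structured ellipsoidal uncertainty

> **Notational Convention.** $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ are the operator and Frobenius norms. For matrices $B_1,\dots,B_k$ we write $B(u)=\sum_ju_jB_j$. Unnumbered constants $c,C$ may change from line to line. The symbols $g,G,\Gamma$ denote arrays of independent standard Gaussians, and $\|f\|_r=(\mathbf E|f|^r)^{1/r}$.

### 2.1 Approximations and the spread

Fix a nonzero subspace $\mathcal L\subset\mathbf S^l$ and an integer $k\ge1$. Put

$$\mathcal C_\rho=\{(A_0,A_1,\dots,A_k)\in\mathbf S^l\times\mathcal L^k:\ A_0+A(u)\succeq0\ \ \forall\,|u|\le\rho\}.$$

**Definition 2.1** *An approximation of size $N\ge2$ and level $\alpha\ge1$ is a set $\mathcal S$ with $\mathcal C_\alpha\subset\mathcal S\subset\mathcal C_1$ which is a projection of the solution set of an $N\times N$ LMI and any number of linear equations.*

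Substituting $A_j=A_j(x)$ gives an approximate robust counterpart of (1) in the sense of Ben-Tal and Nemirovski (1998). Conversely, $\mathcal C_1$ is itself the feasible set of a problem (1), the one whose design variables are the matrices $A_j$.

A *compression* of $\mathcal L$ is a space $Z^T\mathcal LZ\subset\mathbf S^p$, where $Z$ is any $l\times p$ matrix.

**Definition 2.2** *The spread $h$ is the largest integer $m\le k$ such that some compression of $\mathcal L$ contains an $m$-dimensional subspace on which*
$$\|B\|_F^2\ge m\|B\|^2.$$

Since $\|B\|_F^2\le\operatorname{rank}(B)\|B\|^2$, we have $1\le h\le\min(k,l)$.

### 2.2 Preliminaries

Call $B_1,\dots,B_k\in\mathbf S^p$ a *normalized tuple* if these matrices lie in one compression of $\mathcal L$ and $\|B(u)\|\le|u|$ for all $u$.

**Lemma 2.1** (i) *If $(A_0,\dots,A_k)\in\mathcal C_\alpha$, then $A_0=R^TR$ and $\alpha A_j=R^TB_jR$ for some matrix $R$ and some normalized tuple of order $p\le l$.*

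(ii) *Let $Z$ have full column rank, let $A_1,\dots,A_k\in\mathcal L$, and let $\kappa>\alpha\max_{|u|=1}\|Z^TA(u)Z\|$. Then there is $A_0$ with $Z^TA_0Z=\kappa I$ and $(A_0,\dots,A_k)\in\mathcal C_\alpha$.*

**Proof.** (i) Since $-A_0\preceq\alpha A_j\preceq A_0$, each $A_j$ vanishes on $\ker A_0$. The case $A_0=0$ is trivial. Otherwise take $R$ of full row rank, a right inverse $Z$ of $R$, and $B_j=\alpha Z^TA_jZ$.

(ii) In a basis extending the columns of $Z$, take $A_0=\operatorname{Diag}(\kappa I,tI)$ with $t$ large. ■

We use three standard facts.

**(G1)** $\|f(g)-\mathbf Ef(g)\|_r\le C\sqrt r\,\|\nabla f(g)\|_r$ for $r\ge2$ and locally Lipschitz $f$ (Pisier (1986)).

**(G2)** The norm of a multilinear map with at most four Euclidean arguments is at most twice its maximum over $\frac18$-nets of the unit spheres. In $\mathbf R^n$ there is such a net with at most $17^n$ points. The $L^r$ norm of a maximum of $M$ variables is at most $M^{1/r}$ times the largest of their $L^r$ norms.

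**(G3)** $\mathbf E\|B(g)\|^2\le C\ln(2p)\,\|\sum_jB_j^2\|$ for $B_j\in\mathbf S^p$ (see Tropp (2015), Chapter 4).

## 3 Geometry of the spread

### 3.1 Structures of small spread

**Lemma 3.1** *For every normalized tuple and every orthoprojector $P$ of rank $n\ge1$,*
$$\sum_j\|B_jP\|_F^2\le Ch\,\big(n+\mathbf E\|B(g)\|^2\big).$$

**Proof.** Denote the left hand side by $f$, which we may assume positive, and put $\beta=n+\mathbf E\|B(g)\|^2$. Let $G$ be $k\times n$, and put $\widehat B(v)=B(Gv)$ for $v\in\mathbf R^n$. The function $\|B(g)\|$ is 1-Lipschitz, so (G1) and (G2) give
$$\mathbf E\max_{|v|=1}\|\widehat B(v)\|^2\le C\beta .$$
The quadratic form $\psi(v)=\|\widehat B(v)P\|_F^2$ has expected trace $nf$. Hence, after fixing a suitable $G$ and rescaling, we have $\|\widehat B(v)\|\le|v|$ and $\operatorname{Tr}\psi=2mn$ with $m\ge cf/\beta$.

The form $\psi$ has $n$ eigenvalues, each at most $n$. So at least $m$ of them are $\ge m$. On the span of the corresponding eigenvectors, $\widehat B$ is injective and
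$$\|\widehat B(v)\|_F^2\ge m|v|^2\ge m\|\widehat B(v)\|^2 .$$
The image has dimension at most $k$. Therefore $\lfloor m\rfloor\le h$, whence $m\le2h$. ■

**Proposition 3.1** *Every normalized tuple of order $p$ has the following properties.*

(i) $\sum_j\|B_j\|_F^2\le C_0hp$.

(ii) *With $n=\lceil C_1h\ln2p\rceil$, there is an orthoprojector $P$ of rank at most $n$ such that*
$$\sum_j\big[(I-P)B_j(I-P)\big]^2\preceq nI.$$

**Proof.** (i) By (G1) and (G2), $\mathbf E\|B(g)\|^2\le Cp$. Apply Lemma 3.1 with $P=I$.

(ii) If $n\ge p$, take $P=I$. Otherwise choose an orthonormal basis in which $\sum_jB_j^2=\operatorname{Diag}(\lambda_1\ge\dots\ge\lambda_p)$, and let $P$ project onto the first $n$ coordinates. It suffices to show that $\lambda_n\le n$.

Suppose that $\lambda_n>n$. Let $\Delta$ be diagonal, with entries $\sqrt{\lambda_n/\lambda_a}$ for $a\le n$ and $1$ for $a>n$. The tuple $B'_j=\Delta B_j\Delta$ is normalized, and $\sum_j(B_j')^2\preceq\lambda_nI$. Applying (i) on the range of $P$, we get, for $C_1$ large,
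$$\sum_j\|B'_jP\|_F^2\ \ge\ \sum_j\|(I-P)B_j\Delta P\|_F^2\ \ge\ n\lambda_n-C_0hn\ \ge\ n\lambda_n/2 .$$
By Lemma 3.1 and (G3), the left hand side is at most $Ch\lambda_n\ln2p$. For $C_1$ large this is a contradiction. ■

### 3.2 Structures of large spread

A structure of spread $h$ may have dimension only $h$, and then no compression is a full matrix space of order comparable to $h$. Nevertheless, it can imitate such a space on matrices of rank at most two.

**Proposition 3.2** *Let $n\ge1$, $0<\delta\le\frac12$ and $h\ge C_2n/\delta^2$, where $C_2\ge1$ is a suitable constant. Then there are $A^1,\dots,A^m\in\mathcal L$ and an $l\times n$ matrix $Z$ of rank $n$ such that the map $q(x,y)=(x^TZ^TA^jZy)_{j\le m}$ satisfies*
$$\big|\langle q(x,y),q(x',y')\rangle-\langle x,x'\rangle\langle y,y'\rangle-\langle x,y'\rangle\langle x',y\rangle\big|\le\delta\tag{2}$$
*for all unit vectors $x,y,x',y'\in\mathbf R^n$.*

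**Proof.** Put $m=h-1$, so that $m\ge n$. The subspace in Definition 2.2 contains Frobenius-orthonormal matrices $K_1,\dots,K_m\in Z_0^T\mathcal LZ_0\subset\mathbf S^p$ of trace zero. They satisfy $\|K(v)\|\le|v|/\sqrt m$. Let $\Gamma$ be $p\times n$, put $Z=Z_0\Gamma$, and choose the $A^j$ so that
$$q(x,y)=m^{-1/2}\,(x^T\Gamma^TK_j\Gamma y)_{j\le m}.$$
Fix unit vectors $x,y,x',y'$ and put $f=\langle q(x,y),q(x',y')\rangle$. By Wick's formula, the left hand side of (2) is $|f-\mathbf Ef|$.

Let $a(x)=\max_{|v|=1}|K(v)\Gamma x|$. For unit $v$, the function $|K(v)g|$ has mean at most $1$ and is $m^{-1/2}$-Lipschitz. So $\|a(x)\|_{4m}\le C$ by (G1) and (G2).

For unit $v$, the gradient of $\langle v,q(x,y)\rangle$ with respect to $\Gamma$ has norm at most $m^{-1/2}(a(x)+a(y))$. Since $\mathbf E|q(x,y)|^2\le2$, (G1) gives $\|q(x,y)\|_{4m}\le C$. The product rule and the Cauchy–Schwarz inequality now give $\|\nabla f\|_{2n}\le Cm^{-1/2}$. Hence
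$$\|f-\mathbf Ef\|_{2n}\le C\sqrt{n/m}.$$
By (G2), the expected maximum of $|f-\mathbf Ef|$ over all unit vectors is also at most $C\sqrt{n/m}$. So (2) holds for some $\Gamma$. It implies $q(x,x)\ne0$ for $x\neq0$, and therefore $Z$ has rank $n$. ■

In this situation we define a random ellipsoid. For an $n\times m$ matrix $G$, put
$$A^G_i=\sum_jG_{ij}A^j\quad(i\le n),\qquad A_i^G=0\quad(n<i\le k),\qquad\nu(G)=\max_{|u|=1}\|Z^TA^G(u)Z\|.$$
Thus $\nu(G)$ is the norm of the trilinear form $u^TGq(x,y)$ on $(\mathbf R^n)^3$. At unit vectors this form has variance at most $3$, so (G1) and (G2) give
$$\|\nu(G)\|_{2n}\le C\sqrt n.\tag{3}$$

### 3.3 The spread and rank 2 structures

For $d\in\mathbf R^l$ let $\mathcal R_d=\{db^T+bd^T:b\in\mathbf R^l\}$. Let $\tau$ be the least $r+s$ such that
$$\mathcal L\subset\mathcal R_{d_1}+\dots+\mathcal R_{d_r}+\mathcal M,\qquad\dim\mathcal M=s.$$
This is a symmetric version of the slice rank of a tensor.

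**Theorem 3.1** $\ c\min(k,\sqrt\tau)\le h\le2\tau$.

The left inequality is an instance of the principle that tensors of high rank are universal (Kazhdan and Ziegler (2020)). The proof differentiates at a point of maximal rank, in the spirit of Cohen and Moshkovitz (2021).

**Proof.** If $h>s$, every $h$-dimensional subspace of a compression contains a nonzero matrix of rank at most $2r$. Hence $h\le\max(s,2r)$.

For the left inequality, we first show that $\mathbf S^m$ is a compression of $\mathcal L$ whenever $\tau\ge m(m+1)$. Suppose it is not, and put $M=m(m+1)/2$. Choose an $l\times m$ matrix $Z_0$ maximizing $\dim Z^T\mathcal LZ$. Near $Z_0$ this dimension is constant and less than $M$. So there is a smooth nonvanishing function $H(Z)\in\mathbf S^m$ with
$$\operatorname{Tr}\big(H(Z)\,Z^TAZ\big)=0\qquad\forall A\in\mathcal L.\tag{4}$$
Choose $e$ with $e^TH(Z_0)e\ne0$. Let $W$ consist of those $\eta\in\mathbf R^l$ for which the derivative of $H$ at $Z_0$ in the direction $\eta e^T$ is zero. Let $\mathcal L'=\{A\in\mathcal L:Z_0^TAZ_0=0\}$. The codimension of $W$ is at most $M$, and that of $\mathcal L'$ in $\mathcal L$ is less than $M$.

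For $A\in\mathcal L'$ and $\eta\in W$, substitute $Z=Z_0+t\eta e^T$ into (4). The coefficient of $t^2$ is $(\eta^TA\eta)(e^TH(Z_0)e)$. So the quadratic form $A$ vanishes on $W$. This means that $\mathcal L'\subset\sum_a\mathcal R_{d_a}$, where the $d_a$ form a basis of $W^\perp$. Thus $\tau<2M$, a contradiction.

Finally, by a standard net argument, the span of $\lceil cm\rceil$ independent Gaussian matrices in $\mathbf S^m$ satisfies $\|B\|_F^2\ge cm\|B\|^2$ with positive probability.  Taking $m$ of order $\sqrt\tau$ completes the proof. ■

The last step also shows that $h$ is of order $\min(k,l)$ when $\mathcal L=\mathbf S^l$. The next example shows that the spread can be much larger than the order of any full compression.

**Example: uncertain diagonal entries.** Let $\mathcal L$ be the space of diagonal matrices. We claim that
$$h\ge c\min(k,l^{0.631}).$$
By Coppersmith and Winograd (1990), the form $\operatorname{Tr}(XYW)$ on $m\times m$ matrices is a sum of $O(m^{2.376})$ products $a(X)b(Y)b'(W)$ of linear forms. We have $4bb'=(b+b')^2-(b-b')^2$. So, for $m$ of order $l^{1/2.376}$, the matrices $B_X$ of the quadratic forms $(Y,W)\mapsto\operatorname{Tr}(XYW)$ lie in one compression of $\mathcal L$. They satisfy
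$$\|B_X\|_F^2/\|B_X\|^2=2m\,\|X\|_F^2/\|X\|^2 .$$
For large $m$, let $X(v)$ range over the combinations of $\lfloor m^{3/2}\rfloor$ independent Gaussian matrices. With positive probability, $\|X(v)\|_F\ge cm|v|$ and $\|X(v)\|\le Cm^{3/4}|v|$ for all $v$. Hence $h\ge c\min(k,m^{3/2})$, as claimed.

## 4 Explicit approximate robust counterparts

### 4.1 An approximation of polynomial size

Consider the following system in the data and in auxiliary $l\times l$ matrices $S=S^T,Y_1,\dots,Y_k$:
$$(\Pi):\qquad Y_j+Y_j^T=A_j,\qquad\begin{pmatrix}A_0-S&Y_1^T&\cdots&Y_k^T\\ Y_1&S&&\\ \vdots&&\ddots&\\ Y_k&&&S\end{pmatrix}\succeq0.$$
Fixing $S=A_0/2$ and $Y_j=A_j/2$ gives the approximation of Ben-Tal and Nemirovski (1998, Theorem 3.4).

**Theorem 4.1** *System $(\Pi)$ defines an approximation of level $C\sqrt h$, and it has no level smaller than $c\sqrt h$.*

**Proof.** Evaluating the LMI at $(\xi,u_1\xi,\dots,u_k\xi)$ and using $S\succeq0$ shows that feasible data lie in $\mathcal C_1$.

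For the upper bound, by Lemma 2.1(i) it suffices to solve $(\Pi)$ for data $(\alpha I,B_1,\dots,B_k)$ with a normalized tuple. Take $S=\alpha I/2$. We then need $Y_j+Y_j^T=B_j$ and $\sum_jY_j^TY_j\preceq\alpha^2I/4$. We use a row and column splitting argument (cf. Pisier (2011)).

Let $\rho\succeq0$ have trace $1$ and eigenvalues $\rho_a$. In an eigenbasis of $\rho$, choose $Y_j$ by assigning each off-diagonal entry of $B_j$ to the column of smaller weight, and by halving the diagonal. Then
$$\sum_j\operatorname{Tr}(\rho Y_j^TY_j)\le\sum_{j,a,b}(B_j)_{ab}^2\min(\rho_a,\rho_b)=\int_0^\infty\sum_j\|P_tB_jP_t\|_F^2\,dt,$$
where $P_t$ projects onto the coordinates with $\rho_a>t$. Since $\int\operatorname{rank}P_t\,dt=1$, Proposition 3.1(i) bounds the integral by $C_0h$. By the minimax theorem, one choice of the $Y_j$ works for all $\rho$. So $\alpha=2\sqrt{C_0h}$ suffices.

For the lower bound we may assume that $h$ is large. Apply Proposition 3.2 with $\delta=\frac12$ and $n\ge ch$. By (2),
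$$\mathbf E\sum_i\|Z^TA_i^GZ\|_F^2\ge n^3/2 .$$
Together with (3), this yields a normalized tuple in $Z^T\mathcal LZ$ with $\sum_j\|B_j\|_F^2\ge cn^2$.

Suppose $(\Pi)$ has level $\alpha$. Use Lemma 2.1(ii) with $\kappa=2\alpha$, and compress a solution of $(\Pi)$ by $Z$. The diagonal blocks become $\preceq2\alpha I$, so the compressed $Y_j$ satisfy $\sum_jY_j^TY_j\preceq4\alpha^2I$. Hence $cn^2\le16\alpha^2n$. ■

### 4.2 An approximation with constant level

Call a matrix polynomial in $u$ *$D$-SOS* if on the unit sphere it equals a sum of terms $W(u)W(u)^T$ with $\deg W\le D$. Let $\mathcal S_D$ be the set of data for which $A_0+A(u)$ is $D$-SOS (cf. Scherer and Hol (2006)). Clearly $\mathcal S_D\subset\mathcal C_1$. The Gram matrix description represents $\mathcal S_D$ with size at most $l(k+1)^D$.

**Theorem 4.2** *For $D=\lceil C_3h\ln^2 2l\rceil$, the set $\mathcal S_D$ is an approximation of level $C$. Its size satisfies $\ln N\le Ch\ln^2(2l)\ln(2k)$.*

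We certify high powers of the perturbation, a device used for polynomial optimization by Bhattiprolu et al. (2017). Proposition 3.1(ii) is what keeps the required power small.

**Proof.** By Lemma 2.1(i), we must show that $CI+B(u)$ is $D$-SOS for a normalized tuple.

The univariate polynomial $t^{2D}+2Dt+2D-1$ is nonnegative, and hence is a sum of squares. Therefore, for a symmetric matrix $X(u)$ linear in $u$ and for $\gamma>0$,
$$\gamma^{2D}I-X(u)^{2D}\ \text{is }D\text{-SOS}\quad\Longrightarrow\quad\gamma I+X(u)\ \text{is }D\text{-SOS}.\tag{5}$$
Take $P$ and $n$ from Proposition 3.1(ii), and choose $C_3$ so that $D\ge n$ and $D\ge n\ln2p$. Write
$$B=X+Y+Y^T,\qquad X=(I-P)B(I-P),\qquad Y=PB(I-P/2).$$
Both $\|X(u)\|$ and $\|Y(u)\|$ are at most $|u|$.

*The part $X$.* By (G3) and (G1), $\mathbf EX(g)^{2D}\preceq(CD)^DI$. Write $X(u)^D=\sum_{|a|=D}X_au^a$, using multi-indices. Projecting $X(g)^D$ onto the Hermite polynomials of degree $D$ gives
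$$\sum_aa!\,X_a^2\preceq\mathbf EX(g)^{2D}.$$
So the block row $R=(\sqrt{a!}\,X_a)_a$ satisfies $R^TR\preceq(CD)^DI$. Evaluate this inequality on the block column $(u^aI/\sqrt{a!})_a$. We find that
$$\frac{(CD)^D}{D!}\,|u|^{2D}I-X(u)^{2D}$$
is $D$-SOS. By (5), so is $CI+X$.

*The part $Y$.* Put $M=YY^T$. For a fixed vector $y$, the quadratic form $u\mapsto y^TM(u)y$ lies between $0$ and $|y|^2|u|^2$. Therefore $|y|^{2D}|u|^{2D}-(y^TMy)^D$ is $D$-SOS.

Average over a standard Gaussian $y$ in the range of $P$. We have $\mathbf E|y|^{2D}\le(3D)^D$. By Wick's formula, $\mathbf E(y^TMy)^D$ equals $2^{D-1}(D-1)!\operatorname{Tr}M^D$ plus a nonnegative combination of products of traces $\operatorname{Tr}M^i$ of total order $D$. Each $\operatorname{Tr}M^i$ is the squared Frobenius norm of the product $YY^TY\cdots$ with $i$ factors. Consequently $C^D-\operatorname{Tr}M^D$ is $D$-SOS.

Let $\widetilde X=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$, so that $\operatorname{Tr}\widetilde X^{2D}=2\operatorname{Tr}M^D$. Lagrange's identity, applied to the columns of $\widetilde X^D$, shows that $(\operatorname{Tr}\widetilde X^{2D})I-\widetilde X^{2D}$ is $D$-SOS. By (5), $CI+\widetilde X$ is $D$-SOS. So is the sum of its four blocks, which is $2CI+Y+Y^T$. ■

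## 5 A lower bound for all approximations

**Theorem 5.1** *Every approximation of size $N$ and level $\alpha$ satisfies*
$$\ln N\ \ge\ \frac{c\,h}{\alpha^{12}\ln^8(2h)}.$$

We test the approximation on the random ellipsoid of Section 3.2. As in Lee, Raghavendra and Steurer (2015), we pair a semidefinite factorization of the slacks with a signed density that is nonnegative on squares of low degree. The density is a truncated likelihood ratio, following Barak et al. (2019). Applying a noise operator to one factor is also the key step of Kothari and Lin (2026).

### 5.1 A smoothing lemma

For matrix functions on a finite-dimensional Gaussian space, put $\langle F,P\rangle=\mathbf E\operatorname{Tr}(FP)$, and define $\|F\|_r$ using the Frobenius norm. The Ornstein–Uhlenbeck operator
$$T_tF(y)=\mathbf EF\big(e^{-t}y+\sqrt{1-e^{-2t}}\,g\big)$$
is self-adjoint, and it multiplies the Hermite component of degree $r$ by $e^{-rt}$. Polynomials of degree $r$ with values in a Hilbert space satisfy the hypercontractive inequality $\|F\|_4\le3^{r/2}\|F\|_2$ (see Janson (1997)).

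**Lemma 5.1** *Let $L\ge2$, $J=\lceil\log_210L\rceil$, $D=768\cdot2^JJ^2$ and $N\le e^L$. Let $F$ be an $\mathbf S^N$-valued polynomial of degree at most $2D$ such that $\langle F,WW^T\rangle\ge0$ whenever $\deg W\le D$. Then every measurable $P$ with $0\preceq P\preceq I$ satisfies*
$$\langle T_6F,P\rangle\ge-e^{-L}\sqrt N\,\|F\|_2.$$

Note that $D\le CL\ln^2L$. This nearly linear dependence is what makes Theorem 5.1 match Theorem 4.2.

**Proof.** Assume $\|F\|_2=1$. Each $F_t=T_tF$ satisfies the hypothesis on $F$, because $T_t(WW^T)$ is an average of squares of degree at most $D$.

Let $\phi(t)\in[0,1]$ be the least number such that $-\langle F_t,\Psi\rangle\le\phi(t)\|\Psi\|_2$ for all measurable $\Psi$ whose values are orthoprojectors. If $0\preceq R\preceq bI$, then $R=\int_0^b\mathbf 1\{R>s\}\,ds$. The Cauchy–Schwarz inequality gives
$$-\langle F_t,R\rangle\le\phi(t)\sqrt{b\,\mathbf E\operatorname{Tr}R}.\tag{6}$$
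It therefore suffices to prove that $\phi(6)\le e^{-L}$.

*Step 1: splitting the noise.* Choose weights with sum $1$ such that
$$w_j=2^jw_0\quad(0\le j\le J),\qquad w_{J+1}=10^{-4}w_J.$$
Define $s_j$ by $e^{-2s_j}=\sum_{i>j}w_i$. Then $w_0\le1/(10L)$, and $s_j\le2w_j$ for $j<J$, and $s_J\le5\le11w_J$. Put
$$b_j=256J^2(2+2/J)^j\quad(j\le J),\qquad b_{J+1}=D\ge b_J.$$

Fix $\Psi$, and let $V_{-1}=\Psi(\sum_j\sqrt{w_j}\,g_j)$ with independent $g_0,\dots,g_{J+1}$. Expand $V_{-1}$ according to its Hermite degrees $n_j$ in the blocks $g_j$. Let $V_j$ be the part with $n_i\le b_i$ for all $i\le j$, and put $H_j=V_{j-1}-V_j$.

Let $\mathbf E_j$ denote integration over $g_0,\dots,g_j$, and put $R_j=\mathbf E_jH_j^2$ for $j\le J$. Orthogonality in $g_j$ gives
$$\mathbf E_jV_{j-1}^2=\mathbf E_jV_j^2+R_j .$$
Hence $0\preceq R_j\preceq I$ and $\mathbf E_JV_J^2\preceq I$. The matrix $R_j$ depends only on the standard Gaussian vector $e^{s_j}\sum_{i>j}\sqrt{w_i}g_i$, and we regard it as a function of that vector. Since $V_{-1}^2=V_{-1}$, we obtain for $t\ge5$
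$$\langle F_t,\Psi\rangle=\sum_{j=0}^J\langle F_{t-s_j},R_j\rangle+\langle F_{t-s_J},\mathbf E_JV_J^2\rangle.\tag{7}$$

*Step 2: the remainders.* With $\bar V=\mathbf E_0V_{-1}$ we have
$$R_0\preceq\bar V-\bar V^2\preceq I/4,\qquad\mathbf E\operatorname{Tr}R_0\le\|\Psi\|_2^2.$$

The squared norms of the components of $V_{-1}$, divided by $\|\Psi\|_2^2$, define a probability distribution of $(n_0,\dots,n_{J+1})$. Given the total degree, it is multinomial with probabilities $w_j$. For $j\ge1$,
$$\|H_j\|_2^2\le\|\Psi\|_2^2\cdot\operatorname{Prob}\{n_{j-1}\le b_{j-1},\ n_j>b_j\}.$$
Condition on $m=n_{j-1}+n_j$, which exceeds $b_j$ on this event.

For $j\le J$, the variable $n_{j-1}$ is binomial with parameter $\frac13$, and the event forces
$$\frac{n_{j-1}}m\le\frac1{3+2/J}\le\frac13-\frac1{8J}.$$
By Hoeffding's inequality, the probability is at most $e^{-b_j/(32J^2)}\le e^{-8\cdot2^j}$. For $j=J+1$, the event forces $n_{J+1}\ge m/2$, which has probability at most $2^m10^{-2m}\le50^{-D}$.

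*Step 3: the last term.* Put $W=V_{J+1}$ and $H=H_{J+1}$. Since $W$ has degree at most $D$ in $g_{J+1}$, we have $\langle F_{t-s_J},\mathbf E_JW^2\rangle\ge0$. Also $V_J^2-W^2=V_JH+HW$. Apply Cauchy–Schwarz in $g_0,\dots,g_J$, and then Hölder's inequality with exponents $4,4,2$ and hypercontractivity in $g_{J+1}$. The last term in (7) is at least
$$-3^D\cdot(1+3^{D/2})\sqrt N\cdot50^{-D/2}\|\Psi\|_2\ \ge\ -\tfrac14e^{-L}\|\Psi\|_2.$$

*Step 4: the recursion.* By (6), (7) and Steps 2 and 3, for $t\ge5$,
$$\phi(t)\le\tfrac12\phi(t-s_0)+\sum_{j=1}^Je^{-4\cdot2^j}\phi(t-s_j)+\tfrac14e^{-L}.$$
Let $\mu=\sup_{0\le t\le6}e^{L(t-5)}\phi(t)$, which is finite. We have $Ls_0\le0.2$ and $Ls_j\le1.1\cdot2^j$, while
$$\tfrac12e^{0.2}+\sum_{j\ge1}e^{-2.9\cdot2^j}<\tfrac34 .$$
Thus $\mu\le\max(1,\frac34\mu+\frac14)$. So $\mu\le1$, and $\phi(6)\le e^{-L}$. ■

### 5.2 Proof of Theorem 5.1

Put $L=C_4\ln N$, take $D$ from Lemma 5.1, and let
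$$n=\lceil C_5\alpha^4D^2/L\rceil,\qquad\delta=D/n,$$
where $C_4$ and $C_5$ are large absolute constants. We shall prove that $h<C_2n/\delta^2$. Since
$$n/\delta^2=n^3/D^2\le C\alpha^{12}L\ln^8L,$$
this implies the theorem when $L\le h$. When $L>h$ the theorem is immediate.

Suppose, on the contrary, that $h\ge C_2n/\delta^2$, so that Proposition 3.2 applies.

*Step 1: the slacks.* By (3), the event $\mathcal E=\{\nu(G)\le C_6\sqrt n\}$ has probability at least $1-e^{-n}$ for a suitable $C_6\ge1$. Put $\kappa=2C_6\alpha\sqrt n$. For $G\in\mathcal E$, Lemma 2.1(ii) provides $A_0^G$ such that $Z^TA_0^GZ=\kappa I$ and
$$(A_0^G,\dots,A_k^G)\in\mathcal C_\alpha\subset\mathcal S.$$

Let $z=(u,x)$, with $u$ and $x$ independent and uniform on $\{\pm n^{-1/2}\}^n$. Put $\theta_z=u\,q(x,x)^T$. By (2), $1\le\|\theta_z\|_F^2\le3$. The linear function $(Zx)^T(A_0-A(u))Zx$ of the data is nonnegative on $\mathcal S$. At the above data it equals
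$$\kappa-\langle G,\theta_z\rangle\in[0,2\kappa].$$
By the factorization theorem for semidefinite lifts (Gouveia, Parrilo and Thomas (2013)), there are positive semidefinite matrices of order $N'\le N+1$ such that
$$\kappa-\langle G,\theta_z\rangle=\operatorname{Tr}\big(P(G)Q_z\big)\qquad(G\in\mathcal E).\tag{8}$$
The function $P$ can be chosen semialgebraic, and hence measurable.

We may assume that
$$P(G)\preceq I,\qquad\operatorname{Tr}Q_z\le2\kappa N'.$$
This is the rescaling of Briët, Dadush and Pokutta (2015), and here is a short argument. Restrict to the span of the ranges of the $Q_z$, which makes the $P(G)$ bounded. Then restrict to the span of the ranges of the $P(G)$. Change coordinates so that $I$ maximizes the determinant on the closed convex hull of the $P(G)$. Then $\operatorname{Tr}P(G)\le N'$ by optimality, and $\operatorname{Tr}Q_z\le2\kappa$ by (8). Finally, divide $P$ by $N'$ and multiply $Q_z$ by $N'$.

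Set $P=0$ outside $\mathcal E$.

*Step 2: the test function.* Put $\lambda=2e^6\kappa$. Let $\ell_z$ be the part of Hermite degree at most $2D$ of the density of $G+\lambda\theta_z$ with respect to the law of $G$. Define
$$F(G)=\mathbf E_z\,\ell_z(G)\,Q_z.$$
If $\deg W\le D$, then
$$\langle F,WW^T\rangle=\mathbf E_{z,G}\operatorname{Tr}\big(Q_z\,(WW^T)(G+\lambda\theta_z)\big)\ge0 .$$
The generating function of the Hermite polynomials gives (cf. Kunisky, Wein and Bandeira (2019))
$$\mathbf E_G\,\ell_z\ell_{z'}=\sum_{r\le2D}\frac{(\lambda^2\omega)^r}{r!},\qquad\omega=\langle\theta_z,\theta_{z'}\rangle.\tag{9}$$

By (2), $|\omega|\le|\langle u,u'\rangle|\,(2\langle x,x'\rangle^2+\delta)$. For independent $z,z'$ and $1\le r\le2D$, Khinchine's inequality yields $\|\omega\|_r\le9(D/n)\sqrt{r/n}$. So the $r$-th term of (9) has expected modulus at most
$$(\beta/\sqrt r)^r\le e^{\beta^2/(2e)},\qquad\beta=9e\lambda^2Dn^{-3/2}.$$
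Here $\beta^2\le C\alpha^4D^2/n\le L$ when $C_5$ is large. Therefore
$$\|F\|_2\le2\kappa N'\sqrt{2D+1}\,e^{L/10}.$$
When $C_4$ is large, Lemma 5.1 gives
$$\langle T_6F,P\rangle\ge-\kappa/4.\tag{10}$$

*Step 3: direct evaluation.* By (8),
$$\langle T_6F,P\rangle=\mathbf E_z\mathbf E_G\big[\mathbf 1_{\mathcal E}\,(\kappa-\langle G,\theta_z\rangle)\,T_6\ell_z(G)\big].$$
Without the indicator, the right hand side equals $\kappa-e^{-6}\lambda\,\mathbf E\|\theta_z\|_F^2\le-\kappa$. By Hölder's inequality, removing the indicator changes the value by at most $4\kappa e^{-n/4}\max_z\|\ell_z\|_2$.

By (9), and since $n\ge C_5\alpha^4D$,
$$\|\ell_z\|_2^2\le\sum_{r\le2D}\frac{(3\lambda^2)^r}{r!}\le\Big(\frac{24\lambda^2}n\Big)^{2D}e^{n/8}\le(C\alpha^2)^{2D}e^{n/8}\le e^{n/4}.$$
The change is thus at most $4\kappa e^{-n/8}\le\kappa/4$. Hence $\langle T_6F,P\rangle\le-3\kappa/4$, which contradicts (10). ■

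**Remark 5.1** Theorems 4.2 and 5.1 agree up to logarithmic factors in $\ln N$ for all levels from an absolute constant to a fixed power of $\ln(k+l)$. We do not determine the exact trade-off at larger levels, and we have not optimized the exponent $12$. We also do not know whether $\sqrt\tau$ in Theorem 3.1 can be replaced by a higher power of $\tau$.
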